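\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Rad}{\mathbf{rad}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\op}{T_\theta}

\title{A One-Pass Proof of the Corrected Generalization Bound\\ for Learning to Warm-Start Quadratic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network can be trained to warm-start Douglas-Rachford (DR) splitting on a family of quadratic programs (QPs).
The main theorem of Sambharya, Hall, Amos, and Stellato (arXiv:2212.08260) bounds the generalization error of such a network after $k$ iterations, with a factor $\beta^k$ coming from linear convergence.
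That theorem is false as printed.
Its confidence term lacks a square root, and linear convergence alone does not justify the factor $\beta^k$ on the Rademacher complexity.
We give a short, self-contained proof of a corrected theorem under the original hypotheses.
For contractive operators it yields the intended bound with smaller constants.
The proof replaces symmetrization and vector contraction by one exchange inequality, and it passes over the sample once.
A QP with two variables and one constraint shows that both corrections are necessary.
\end{abstract}

\section{Introduction}
We study how a warm-start learned from $N$ sampled QPs performs on a new QP from the same distribution.
\citet{source} feed the output of a network $h\in\HH$ into $k$ iterations of DR splitting and measure the final fixed-point residual.
They assume that the iterations converge linearly with rate $\beta$ and that all warm-starts lie within distance $B$ of a fixed point.
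Their Theorem~1 asserts that, with probability at least $1-\delta$, the risk $R$ and the empirical risk $\hat R$ satisfy
\begin{equation}\label{eq:claim}
R(h)\le \hat R(h)+2\sqrt2\,\beta^k\bigl(2\,\Rad(\HH)+B\log(1/\delta)/(2N)\bigr),\quad\forall h\in\HH .
\end{equation}

We do not prove~\eqref{eq:claim} at its printed strength, because it is false for two reasons.
The first is evidently a misprint: $\log(1/\delta)/(2N)$ belongs under a square root, as in their equation~(9).
The second persists once the root is restored.
Linear convergence makes the residual small, but it need not make the residual insensitive to the warm-start.
It is this sensitivity that multiplies $\Rad(\HH)$.

\paragraph{Contributions.}
We correct the statement and simplify its proof.
\begin{itemize}
\item Under the original hypotheses, we prove a bound in which $\Rad(\HH)$ is multiplied by $\gamma^k$, where $\gamma\le1$ is a Lipschitz constant of the DR operator (Theorem~\ref{thm:main}). For $\beta$-contractive operators this gives~\eqref{eq:claim} with the root restored and with smaller constants (Corollary~\ref{cor:main}).
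\item The proof consists of one exchange inequality and one supermartingale (Appendix~\ref{app:main}). It cites no result from learning theory or operator theory.
\item We show that the root cannot be dropped, and that under the original hypotheses the coefficient of $\Rad(\HH)$ cannot tend to zero with $k$ at any rate (Proposition~\ref{prop:counter}).
\end{itemize}

\section{Related work}

\paragraph{Generalization of learned warm-starts.}
\citet[Lemma~4]{source} compare the loss of one prediction with the zero loss of a fixed point, and then invoke the induction of \citet{maurer}.
That induction needs a comparison between two arbitrary predictions, and this is the gap in their argument.
According to \citet[Secs.~2 and~4.3.1]{jmlr}, the proceedings version \citep{l4dc} treats contractive operators and shows that the $k$-step loss is then $2\beta^k$-Lipschitz.
The idea of assuming contractivity is therefore theirs.
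We rely on this description and have not examined the proceedings text; our counterexamples concern the arXiv statement.
For non-contractive operators, \citet{jmlr} prove PAC-Bayes bounds involving a perturbed empirical risk.
Our theorem keeps the ordinary empirical risk and the Rademacher complexity.
We know of no earlier counterexample to~\eqref{eq:claim}.

\paragraph{Symmetrization and contraction.}
The simplest route we know to the contractive bound has three stages: McDiarmid's inequality, symmetrization with a ghost sample \citep{bm}, and the vector contraction inequality of \citet{maurer}.
The first and third stages each need an induction over the sample.
To reach the coefficient $4\sqrt2\beta^k$ from a $2\beta^k$-Lipschitz loss, one also needs the sharp Khintchine inequality of \citet{szarek}.
These tools imply our Theorem~\ref{thm:main} once the estimates~\eqref{eq:two} below are known, so our contribution there is a smaller complete argument.
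It has one induction, no ghost sample, and no Rademacher complexity of the loss class.
We also save a factor of two in the Lipschitz constant, which lets a fourth moment replace Szarek's theorem.

\paragraph{Borrowed techniques.}
Testing a maximum on two hypotheses with opposite signs comes from \citet{meir} and \citet{maurer}.
The fourth-moment argument is classical and appears in \citet[Prop.~6]{maurer}.
Our supermartingale is modeled on the relaxations of \citet{relax}, and its tail is bounded as in \citet{azuma}.
Firm nonexpansiveness of the DR operator is due to \citet{lm}.
We combine these ideas so that a centered loss is exchanged directly for a signed prediction.

\section{End-to-end learning framework}

\paragraph{Problem formulation.}
We use the setting of \citet{source}.
A parameter $\theta$, drawn from a distribution with compact support $\Theta$, specifies the varying entries of the data $(P,A,c,b)$ of a solvable QP,
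\[
\begin{array}{ll}
\mbox{minimize} & (1/2)x^TPx+c^Tx\\
\mbox{subject to} & Ax\le b,
\end{array}
\]
where $P\succeq0$ and $A\in\reals^{m\times n}$. All vector norms are Euclidean.

\paragraph{Douglas-Rachford splitting.}
Let $\Pi$ be the projection onto $\reals^n\times\reals^m_+$, and set
\[
M=\begin{bmatrix}P&A^T\\-A&0\end{bmatrix},\qquad q=(c,b),\qquad J(z)=(I+M)^{-1}(z-q).
\]
One iteration applies $\op(z)=z+\Pi(2J(z)-z)-J(z)$. Equivalently,
\begin{equation}\label{eq:Q}
\op=(I+Q)/2,\quad\text{where}\quad Q=(2\Pi-I)\circ(2J-I).
\end{equation}
We write $d_\theta(z)$ for the distance from $z$ to the fixed points of $\op$, and $\ell_\theta(z)=\|z-\op(z)\|$ for the residual.

\paragraph{Learning task.}
The class $\HH$ is a nonempty set of feedforward networks $h:\Theta\to\reals^{n+m}$ with a ReLU in every layer, including the last.
Our upper bounds use only their continuity.
For an i.i.d.\ sample $\theta_1,\dots,\theta_N$, let
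\[
f_h(\theta)=\ell_\theta\bigl(\op^k(h(\theta))\bigr),\qquad R(h)=\E f_h(\theta),\qquad \hat R(h)=\frac1N\sum_{i=1}^Nf_h(\theta_i).
\]
With $\sigma,\sigma_1,\dots,\sigma_N$ uniform on $\{-1,1\}^{n+m}$ and independent of each other and of the sample, the Rademacher complexity is
\[
\Rad(\HH)=\E\sup_{h\in\HH}\frac1N\sum_{i=1}^N\sigma_i^Th(\theta_i).
\]

\section{Generalization bounds}

The hypotheses of \citet[Thm.~1]{source} are that, for some $\beta\in(0,1)$ and $B>0$,
\begin{equation}\label{eq:hyp}
d_\theta(\op(z))\le\beta\,d_\theta(z)\quad\text{and}\quad d_\theta(h(\theta))\le B,
\qquad\forall z,\ \theta\in\Theta,\ h\in\HH.
\end{equation}
The corrected theorem assumes nothing more.

\begin{theorem}\label{thm:main}
Assume~\eqref{eq:hyp}. Let $\gamma\le1$ be a Lipschitz constant common to the operators $\op$; the choice $\gamma=1$ is always valid. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
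\[
R(h)\le\hat R(h)+2\sqrt3\,\gamma^k\,\Rad(\HH)+2\beta^kB\sqrt{\frac{\log(1/\delta)}{2N}},\quad\forall h\in\HH.
\]
\end{theorem}

The factor $\beta^k$ can be kept on both terms by assuming contractivity or by enlarging the empirical term.

\begin{corollary}\label{cor:main}
Assume~\eqref{eq:hyp}. If every $\op$ is $\beta$-Lipschitz, then with probability at least $1-\delta$,
\[
R(h)\le\hat R(h)+2\beta^k\left(\sqrt3\,\Rad(\HH)+B\sqrt{\frac{\log(1/\delta)}{2N}}\right),\quad\forall h\in\HH.
\]
Without the Lipschitz assumption, the same conclusion holds with $(\beta^k/N)\sum_{i=1}^N d_{\theta_i}(h(\theta_i))$ in place of $\hat R(h)$.
\end{corollary}

The constants $2\sqrt3$ and $2$ replace $4\sqrt2$ and $2\sqrt2$ in~\eqref{eq:claim}.

\section{Counterexamples}\label{sec:counter}

This section shows that both departures from~\eqref{eq:claim} are forced. It plays no part in the proof of Theorem~\ref{thm:main}.
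Fix $k\ge10$, put $\epsilon=(2/3)^k/2<0.01$, and consider
\begin{equation}\label{eq:example}
\begin{array}{ll}
\mbox{minimize} & (x_1+x_2+2)^2/6\\
\mbox{subject to} & x_1\ge\theta-1.
\end{array}
\end{equation}
Let $\theta$ be uniform on a set $\Theta$ of $K$ points in $[0.74\epsilon,0.75\epsilon]$, and let $B^2=2+11\epsilon^2/8$.
Take for $\HH$ \emph{all} two-layer networks with $K$ hidden units that satisfy $d_\theta(h(\theta))\le B$ on $\Theta$.

\begin{proposition}\label{prop:counter}
This family satisfies~\eqref{eq:hyp} with $\beta=\sqrt{13/14}$.
\begin{enumerate}
\item[(a)] If $K=2N$, then $\Rad(\HH)\le2\epsilon$, and for every sample some $h\in\HH$ has $R(h)-\hat R(h)\ge\epsilon/70$.
\item[(b)] If $K=2$, then for every $C>0$ there are $h\in\HH$ and $\delta\in(0,1)$ such that, for all large $N$,
\[
\Prob\Bigl[R(h)>\hat R(h)+C\bigl(\Rad(\HH)+\log(1/\delta)/N\bigr)\Bigr]>\delta.
\]
\end{enumerate}
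\end{proposition}

\paragraph{Consequences.}
Suppose a bound $R\le\hat R+a_k\Rad(\HH)+e_N$ holds under~\eqref{eq:hyp}, where $e_N\to0$ for fixed $k,\beta,B,\delta$.
Part~(a) forces $a_k\ge1/140$ for every $k\ge10$ when $\beta=\sqrt{13/14}$.
Thus the coefficient in Theorem~\ref{thm:main} with $\gamma=1$ is optimal up to an absolute constant.
For $k=200$ we have $4\sqrt2\beta^k<0.004<1/140$, so~\eqref{eq:claim} fails with probability one for large $N$, with or without the root.
Part~(b) shows that larger constants cannot make up for the missing root.
Its proof applies, whether or not the operators are contractive, whenever $\Rad(\HH)=O(N^{-1/2})$ and some $f_h(\theta)$ has positive variance.

\appendix
\section{Proof of the generalization bound}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
The map $Q$ in~\eqref{eq:Q} is nonexpansive.
Indeed, $2\Pi-I$ takes absolute values of the last $m$ coordinates, while $2J-I$ sends a difference $(I+M)u$ to $(I-M)u$, which is no longer because $u^TMu\ge0$.
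Hence both $\op=(I+Q)/2$ and $I-\op=(I-Q)/2$ are nonexpansive.
So $\ell_\theta$ is $1$-Lipschitz, and $\ell_\theta\le d_\theta$ because it vanishes at fixed points.
With $U=\beta^kB$ and $L=\gamma^k$, we obtain
\begin{equation}\label{eq:two}
0\le f_h(\theta)\le U,\qquad |f_h(\theta)-f_{h'}(\theta)|\le L\|h(\theta)-h'(\theta)\|.
\end{equation}
The rest of the proof uses only~\eqref{eq:two}.

We may take $\HH$ finite.
It has a countable dense subset in the uniform norm on $\Theta$, and $R-\hat R$ is continuous in that norm.
The failure event is therefore an increasing union of failure events over finite subclasses, each of complexity at most $\Rad(\HH)$.
Set $\kappa=2\sqrt3L$.

\begin{lemma}[Exchange inequality]\label{lem:exchange}
For every function $g:\HH\to\reals$,
\[
\E_\theta\max_h\bigl\{g(h)+R(h)-f_h(\theta)\bigr\}\le\E_{\theta,\sigma}\max_h\bigl\{g(h)+\kappa\,\sigma^Th(\theta)\bigr\}.
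\]
\end{lemma}

\begin{proof}
For a vector $v$, the variable $X=\sigma^Tv$ has $\E X^2=\|v\|^2$ and $\E X^4\le3\|v\|^4$.
H\"older's inequality $(\E X^2)^3\le(\E|X|)^2\,\E X^4$ then gives $\|v\|\le\sqrt3\,\E|\sigma^Tv|$.

Let $F(\theta,\sigma)$ be the maximum on the right-hand side of the lemma. For all $h,h'$, and $\theta$,
\begin{align*}
\E_\sigma F(\theta,\sigma)&=\tfrac12\E_\sigma\bigl[F(\theta,\sigma)+F(\theta,-\sigma)\bigr]\\
&\ge\tfrac12g(h)+\tfrac12g(h')+\sqrt3L\,\E_\sigma\bigl|\sigma^T(h(\theta)-h'(\theta))\bigr|\\
&\ge\bigl[\tfrac12g(h)+f_h(\theta)\bigr]+\bigl[\tfrac12g(h')-f_{h'}(\theta)\bigr].
\end{align*}
In the second line we test $h$ in one maximum and $h'$ in the other, in whichever order is better.
The third line combines the moment bound with~\eqref{eq:two}.
Now maximize over $h'$, average over $\theta$, and then maximize over $h$:
\[
\E_{\theta,\sigma}F(\theta,\sigma)\ge\max_h\bigl\{\tfrac12g(h)+R(h)\bigr\}+\E_\theta\max_{h'}\bigl\{\tfrac12g(h')-f_{h'}(\theta)\bigr\}.
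\]
The lemma follows, since a sum of maxima is at least the maximum of the sum.
\end{proof}

For $i=0,\dots,N$, let
\[
V_i=\E_{(\theta_j,\sigma_j)_{j>i}}\max_h\Bigl\{\sum_{j\le i}\bigl(R(h)-f_h(\theta_j)\bigr)+\kappa\sum_{j>i}\sigma_j^Th(\theta_j)\Bigr\},
\]
a function of $\theta_1,\dots,\theta_i$. Then $V_0=N\kappa\,\Rad(\HH)$ and $V_N=N\max_h(R(h)-\hat R(h))$.
Lemma~\ref{lem:exchange}, with $g$ the sum of the terms with $j\ne i$, gives $\E_{\theta_i}V_i\le V_{i-1}$.
Changing $\theta_i$ moves $V_i$ by at most $U$, so the centered variable $V_i-\E_{\theta_i}V_i$ lies in $[-U,U]$.
Bounding the exponential by its chord on this interval gives, for $\lambda>0$,
\[
\E_{\theta_i}e^{\lambda V_i}\le e^{\lambda V_{i-1}}\cosh(\lambda U)\le e^{\lambda V_{i-1}+\lambda^2U^2/2}.
\]
Iterating and applying Markov's inequality with $\lambda=t/U^2$, we get
\[
\Prob\bigl[V_N>V_0+Nt\bigr]\le e^{-\lambda Nt+N\lambda^2U^2/2}=e^{-Nt^2/(2U^2)}.
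\]
The right-hand side equals $\delta$ for $t=2U\sqrt{\log(1/\delta)/(2N)}$, which proves the theorem.\qed

\subsection{Proof of Corollary~\ref{cor:main}}
The first claim is the case $\gamma=\beta$.
For the second, the functions $\beta^kd_\theta(h(\theta))$ dominate $f_h(\theta)$ and satisfy~\eqref{eq:two} with $U=\beta^kB$ and $L=\beta^k$.
They are lower semicontinuous in $\theta$, hence measurable, because $\{(\theta,z)\mid\op(z)=z\}$ is closed.
Apply the preceding argument to them.\qed

\section{Proof of Proposition~\ref{prop:counter}}

\paragraph{The operator.}
Problem~\eqref{eq:example} has
\[
M=\begin{bmatrix}1/3&1/3&-1\\1/3&1/3&0\\1&0&0\end{bmatrix},\qquad q=(2/3,\,2/3,\,1-\theta)=Ma_\theta,\qquad a_\theta=(1-\theta,\,1+\theta,\,0).
\]
Since $\Pi$ commutes with translation by $a_\theta$, the change of variable $w=z+a_\theta$ turns $\op$ into the DR operator $T$ with $q=0$.
Let $d$ and $\ell$ denote its distance and residual functions.
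Write $w=(I+M)(x_1,x_2,y)$ and $\mu=(x_1+x_2)/3$. Then
\begin{equation}\label{eq:T}
\begin{aligned}
w&=(x_1+\mu-y,\ x_2+\mu,\ x_1+y),\\
T(w)&=(x_1,\ x_2,\ \max\{x_1,y\}),\\
r:=w-T(w)&=(\mu-y,\ \mu,\ \min\{x_1,y\}).
\end{aligned}
\end{equation}
Setting $r=0$ shows that the fixed points form the ray $\reals_+v$, where $v=(1,-1,1)$.

\paragraph{Linear convergence.}
The coordinates of $T(w)-(x_1)_+v$ are bounded in absolute value by $|r_3|$, $3|r_2|+|r_3|$, and $|y|=|r_2-r_1|$, respectively.
By Cauchy-Schwarz, $d(T(w))^2\le(1+10+2)\|r\|^2$.
Let $w^\star$ be the fixed point nearest to $w$.
The parallelogram law and nonexpansiveness of $Q=2T-I$ give
\[
\|T(w)-w^\star\|^2+\|r\|^2=\tfrac12\|w-w^\star\|^2+\tfrac12\|Q(w)-w^\star\|^2\le d(w)^2.
\]
Hence $(1+1/13)\,d(T(w))^2\le d(w)^2$ for every $w$, as claimed.

\paragraph{The class.}
Every network output $z$ is nonnegative.
Thus $w=z+a_\theta$ satisfies $\|w\|^2\ge\|z\|^2+2+2\theta^2$ and $v^Tw\le z_1+z_3\le\sqrt2\|z\|$, and so
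\[
d_\theta(z)^2=\|w\|^2-(v^Tw)_+^2/3\ge2+2\theta^2+\|z\|^2/3.
\]
It follows that
\begin{equation}\label{eq:small}
\|h(\theta)\|^2\le3\,(11/8-2\cdot0.74^2)\,\epsilon^2\le\epsilon^2,\qquad\forall h\in\HH,\ \theta\in\Theta.
\end{equation}
Conversely, for $\eta\in\{0,\epsilon/2\}$ the point $z=(0,0,\eta)$ has $d_\theta(z)^2\le\|w\|^2=2+2\theta^2+\eta^2\le B^2$.
Piecewise linear interpolation on $\Theta$ needs at most $K$ hidden units.
Therefore $\HH$ realizes $\theta\mapsto(0,0,\eta(\theta))$ for every $\eta:\Theta\to\{0,\epsilon/2\}$.

\paragraph{The losses.}
Let $p(s,t)=(s-t,\,2s+t,\,s-t)$.
Substituting $(x_1,x_2,y)=(2s/3-t,\,4s/3+t,\,s/3)$ in~\eqref{eq:T} gives $w=p(s,t)$, and hence
\begin{equation}\label{eq:plane}
\begin{aligned}
\ell(p(s,t))^2&=5s^2/9+\bigl(\min\{2s/3-t,\ s/3\}\bigr)^2,\\
T(p(s,t))&=p(2s/3,t)\quad\text{if }t\le s/3.
\end{aligned}
\end{equation}
The warm-start $(0,0,\eta)$ becomes $w=(1-\theta,1+\theta,\eta)$.
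It corresponds to $(x_1,x_2,y)=(s_1-t,\,2s_1+t,\,\eta-s_1+t)$ with
\[
s_1=(3+\theta+\eta)/9,\qquad t=(2\theta-\eta)/3.
\]
Here $y<0<x_1$, so $T(w)=p(s_1,t)$.
Put $s_j=(2/3)^{j-1}s_1$, so that $s_k=\epsilon(1+(\theta+\eta)/3)$.
For $j<k$ we have $t\le\epsilon/2\le s_k/2\le s_j/3$, and therefore $T^k(w)=p(s_k,t)$.

If $\eta=\epsilon/2$, then $t\le\epsilon/3\le s_k/3$, and the loss is $\sqrt6\,s_k/3$.
If $\eta=0$, then $s_k\in[\epsilon,1.003\epsilon]$ and $t\in[0.49\epsilon,0.5\epsilon]$, so the minimum in~\eqref{eq:plane} lies in $[\epsilon/6,0.18\epsilon]$.
Consequently,
\begin{equation}\label{eq:losses}
\ell(T^k(w))\ge0.81\epsilon\ \text{ if }\eta=\epsilon/2,\qquad
0.76\epsilon\le\ell(T^k(w))\le0.77\epsilon\ \text{ if }\eta=0.
\end{equation}

\paragraph{Part (a).}
By~\eqref{eq:small}, $\Rad(\HH)\le\sqrt3\,\epsilon\le2\epsilon$.
Given a sample, take $\eta=0$ at the sampled points and $\eta=\epsilon/2$ at the others, which make up at least half of $\Theta$.
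By~\eqref{eq:losses}, this network has $\hat R(h)\le0.77\epsilon$ and $R(h)\ge0.785\epsilon$.
The difference is at least $0.015\epsilon\ge\epsilon/70$.

\paragraph{Part (b).}
Grouping the samples by value and using~\eqref{eq:small} gives
\[
\Rad(\HH)\le\frac\epsilon N\sum_{\theta\in\Theta}\E\Bigl\|\sum_{i:\,\theta_i=\theta}\sigma_i\Bigr\|\le2\epsilon\sqrt{3/N}.
\]
For each fixed $\delta$, the penalty in~(b) is therefore at most $4C\epsilon/\sqrt N$ once $N$ is large.
Let $h$ have $\eta=0$ at one point of $\Theta$ and $\eta=\epsilon/2$ at the other.
Its loss has positive variance by~\eqref{eq:losses}.
By the central limit theorem, $\Prob[R(h)-\hat R(h)>4C\epsilon/\sqrt N]$ tends to a positive limit that does not depend on $\delta$.
Any $\delta$ below this limit proves~(b).\qed

\end{document}
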